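\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\rad}{\operatorname{rad}}

\title{The Exact Optimal Edge Error of Disturbed Discrete-time Second-order Agents with Relayed Measurements on Any Rooted Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how small the edge states of a network of disturbed double integrators can be kept under a directed graph. The $N$ agents evolve in discrete time on a fixed, known digraph with a directed spanning tree. They have unconstrained inputs, measure only relative states, and may pass messages along the edges at one hop per sample. For disturbances bounded by $\rho$, the smallest worst-case ultimate bound on the relative positions of adjacent agents, over all deterministic causal protocols, is exactly $\rho\Gamma$. The graph invariant $\Gamma$ counts how often an undirected walk must change its common ancestor. Given a bound on the initial state, relaying the symbols of a dynamic quantizer with $O(D^3/\varepsilon)$ levels, where $D$ is the radius of the digraph, comes within a factor $1+\varepsilon$ of this optimum. A linear protocol computable in polynomial time comes within a factor $O(\log^4N)$, even with measurement errors as large as $\rho$. Finally, on some digraphs every linear protocol loses a factor $\Omega(\log N)$, and approximating $\Gamma$ within a factor $o(\log N)$ is NP-hard.
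\end{abstract}

\section{Introduction}

In many coordination problems the relevant errors are the differences between neighbouring agents. They determine the spacing in a formation and the range that a relative sensor must cover. The edge agreement framework \cite{zelazo2011} takes these differences as the state of the network. Without disturbances, a directed spanning tree is all that is needed to drive them to zero. With persistent disturbances they cannot vanish, and one would like to know how small a given digraph allows them to be.

For second-order agents under a directed graph, Zeng, Wang and Zheng \cite{zeng2015} bound the edge errors caused by a uniform quantizer. Zeng, Wang, Zheng and Zhao \cite{zeng2016} remove these errors with finitely many levels by the zooming strategy of \cite{liberzon2003}. Both works analyse one linear protocol through a model reduced to a spanning tree, and neither includes persistent disturbances. Quantized discrete-time double integrators on undirected graphs are treated in \cite{li2012}. The effect of noise on linear consensus protocols is related to trees and cycles in \cite{zelazo2011,zelazo2013,badyn2020}, to lattice dimension in \cite{bamieh2012}, and to edge directions in \cite{young2010}. Multi-hop signalling improves the scaling of linear designs \cite{hansson2025}, although on a chain even nonlinear controllers with local communication cannot keep disturbed spacing errors independent of the length \cite{farnam2020}. When measurements are relayed, the search for the best \emph{linear} controller is convex \cite{rotkowitz2006}. Against bounded disturbances, however, nonlinear controllers can do better \cite{stoorvogel1995}.

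The closest results on arbitrary protocols come from clock synchronization. The optimal precision for drift-free clocks is found in \cite{lundelius1984} for complete graphs and in \cite{halpern1985} for general networks. For drifting clocks, which are first-order agents, the error between neighbours is introduced in \cite{fan2006} and shown to be logarithmic in the diameter in \cite{lenzen2010}, on undirected graphs. For directed networks without disturbances, common in-neighbours and chains of indistinguishable runs govern the best contraction rate of consensus \cite{fugger2021}. To our knowledge, the optimal edge error of disturbed agents on a general digraph has not been determined, even in order of magnitude.

In this paper we determine it exactly. We keep the second-order agents, directed relative measurements and dynamic quantizers of \cite{zeng2016}. We pass to discrete time, add bounded disturbances, and let messages travel one hop per sample. There are three contributions. First, the optimum over all deterministic causal protocols is $\rho\Gamma$ for an explicit invariant $\Gamma$ of the digraph, and finite-level quantizers approach it (Theorem~\ref{thm:main}). Second, up to a logarithmic factor there is only one obstruction to small edge errors: a short undirected walk whose nodes have no nearby common ancestor (Lemma~\ref{lem:geometry}). For instance, $\Gamma=2(N-1)$ on a directed cycle, while $\Gamma=(N^2+7)/8$ on two equal directed cycles sharing a node. Third, linear protocols lose at most a factor $O(\log^4N)$ on every rooted digraph, and at least a factor $\Omega(\log N)$ on some (Theorems~\ref{thm:linear} and~\ref{thm:gap}). The lower bounds also hold for protocols without messages. The upper bounds use relaying and knowledge of the graph.

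Section 2 introduces the invariant and the model. Section 3 establishes the optimum and the linear design. Section 4 works out examples, and Section 5 concludes.

\section{Basic Notions and Preliminary Results}

\subsection{Graph and Walks}

We write $\log$ for the binary logarithm and $\mathbf 1$ for the all-ones vector. Let $\G=(\V,\E)$ be a digraph without loops, with $N\ge2$ nodes and $L$ edges. An edge $(j,i)$ carries information from $j$ to $i$. Throughout, $\G$ is \emph{quasi-strongly connected}, or rooted, meaning that it has a directed spanning tree. Let $d(c,i)$ be the length of a shortest directed path from $c$ to $i$, and set
\[
B_h(i)=\{c\in\V: d(c,i)\le h\},\qquad
\rad(S)=\min_{c\in\V}\max_{i\in S}d(c,i),\qquad D=\rad(\V).
\]
The elements of $B_h(i)$ are the \emph{$h$-ancestors} of $i$. We have $1\le D<N$, and we fix a node $r$ with $d(r,i)\le D$ for all $i$.

Two nodes are \emph{adjacent} if an edge joins them in either direction. A \emph{walk} $W=(i_0,\dots,i_k)$ is a sequence in which consecutive nodes are adjacent, and it has $|W|=k$ steps. Thus walks ignore directions, while ancestors respect them. We write $\rad(W)$ for the radius of the set of visited nodes. The walk is \emph{$h$-split} if $\rad(W)>h$, that is, if $\bigcap_l B_h(i_l)=\emptyset$.

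Let $s_h(W)$ be the largest number of $h$-split subwalks $(i_a,\dots,i_b)$ whose index intervals $[a,b]$ overlap at most in endpoints. The invariant of this paper is
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\G)=\sup_{|W|\ge1}\ \frac{2}{|W|}\sum_{h=0}^{D-1}(h+1)\,s_h(W).
\end{equation}
For $0\le h<D$, let $\lambda_h$ be the least number of steps of an $h$-split walk. We also define
\[
\sigma=\max_{|W|\ge1}\frac{\rad(W)\,(\rad(W)+1)}{|W|}.
\]
A walk with one step shows that $\sigma\ge2$. By definition,
\begin{equation}\label{eq:lambda}
\lambda_h\ge (h+1)(h+2)/\sigma .
\end{equation}

\begin{lemma}\label{lem:geometry}
For every quasi-strongly connected digraph,
\begin{equation}\label{eq:geometry}
\frac{D}{4\log N}\le\sigma\le\Gamma\le 2\sum_{h=0}^{D-1}\frac{h+1}{\lambda_h}\le 2\sigma\ln(D+1).
\end{equation}
\end{lemma}

\begin{proof}
Since $s_h(W)\ge1$ for $h<\rad(W)$, we have $\sigma\le\Gamma$. The last two inequalities follow from $s_h(W)\le|W|/\lambda_h$ and \eqref{eq:lambda}.

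For the first inequality we adapt a covering argument from \cite{fugger2020}. Let $k=\lfloor\log N\rfloor+1$, and let $R\ge1$ be the largest radius of a set of at most $k$ nodes. Given a nonempty set $S$, let $\theta_c$ be the fraction of its nodes that have $c$ as an $R$-ancestor. Any $k$ independent uniform samples from $S$ have a common $R$-ancestor, so $\sum_c\theta_c^k\ge1$. Hence some $\theta_c\ge N^{-1/k}>1/2$.

Applying this repeatedly to the nodes not yet covered gives a set of at most $k$ nodes that contains an $R$-ancestor of every node. This set has radius at most $R$, so $D\le2R$. A set of at most $k$ nodes with radius $R$ lies on a walk with at most $2R(k-1)$ steps, which passes through its common ancestor. Therefore $\sigma\ge(R+1)/(2\log N)\ge D/(4\log N)$.
\end{proof}

The following published result is needed only for the linear design.

\begin{lemma}[\cite{frt2004}]\label{lem:frt}
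Let $\bar d$ be a metric on $N\ge2$ points with nonzero distances in $[1,\Phi]$. There is a random rooted tree $\mathsf T$ with positive edge lengths and $O(\log(2\Phi))$ levels, whose leaves are the $N$ points and are equidistant from the root, such that for all $i,j$ its path metric satisfies $d_{\mathsf T}(i,j)\ge\bar d(i,j)$ and $\mathbb E\,d_{\mathsf T}(i,j)\le O(\log N)\,\bar d(i,j)$.
\end{lemma}

\subsection{Multi-agent System with Dynamic Uniform Quantization}

The dynamics of agent $i$, for $t=0,1,\dots$, are
\begin{equation}\label{eq:dyn}
x_i(t+1)=x_i(t)+v_i(t),\qquad v_i(t+1)=v_i(t)+u_i(t)+w_i(t).
\end{equation}
The states are scalar. Vector states with componentwise bounds can be treated one coordinate at a time. The input $u_i$ is unconstrained, and the disturbance is \emph{admissible} if $|w_i(t)|\le\rho$ for all $i,t$, where $\rho\ge0$. The states of the edge $e=(j,i)$ are $x_e=x_j-x_i$ and $v_e=v_j-v_i$.

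At time $t$, agent $i$ takes \emph{readings} of $x_e(t)$ and $v_e(t)$ on its incoming edges, and receives the messages that its in-neighbours sent at time $t-1$. It then chooses $u_i(t)$ and its outgoing messages. A \emph{protocol} specifies these choices as deterministic functions of everything the agent has read or received. The functions may depend on $\G$, $\rho$, $i$ and $t$, and are otherwise arbitrary.

Readings may be exact or quantized. As in \cite{liberzon2003,zeng2016}, a dynamic quantizer has the form $q_\mu(y)=\mu q(y/\mu)$ with a zooming variable $\mu>0$, and satisfies
\begin{equation}\label{eq:quant}
|q_\mu(y)-y|\le\mu\Delta\qquad\text{whenever }|y|\le\mu\mathcal M .
\end{equation}
A uniform quantizer with $\lceil\mathcal M/\Delta\rceil$ levels has this property. It is said to \emph{saturate} when $|y|>\mu\mathcal M$.

Our upper bounds use \emph{relay protocols}. In these, an agent forwards the readings it has just taken or has just received for the first time, and its input is a prescribed function of the readings it holds. At time $t$, agent $i$ then holds the readings taken by each agent $k$ up to time $t-d(k,i)$. An edge carries at most $2L$ readings per sample, in an order fixed by the graph. With quantized readings the data rate is therefore finite.

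\section{Optimal Edge Agreement under Directed Graph}

\subsection{Reduced Model Associated with the Ancestor Sets}

Let $(\xi_i,\nu_i)$ be the \emph{free motion} of agent $i$: the solution of \eqref{eq:dyn} with the actual initial state and disturbance, and with $u_i\equiv0$. The forced part $\eta_i=x_i-\xi_i$ satisfies
\begin{equation}\label{eq:input}
\eta_i(0)=\eta_i(1)=0,\qquad u_i(t)=\eta_i(t+2)-2\eta_i(t+1)+\eta_i(t).
\end{equation}
Choosing the inputs is thus the same as choosing $\eta_i(T)$ at time $T-2$, for each $T\ge2$.

Fix $T$, and write $w^h=w(T-2-h)\in\R^{\V}$ for the disturbance of \emph{age} $h$. For $T\ge D+1$,
\begin{equation}\label{eq:free}
\xi_i(T)=\pi_i+\sum_{h=0}^{D-1}(h+1)w_i^h,\qquad
\pi_i=\xi_i(T-1-D)+(D+1)\nu_i(T-1-D).
\end{equation}
The next two lemmas show that, when agent $i$ chooses $\eta_i(T)$, it can know $w^h$ only on $B_h(i)$ and only up to an additive constant, and that relaying supplies this knowledge. The first is a shifting argument in the manner of \cite{lundelius1984}. The second subtracts known inputs, as is customary for nested information \cite{ho1972}.

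\begin{lemma}\label{lem:shift}
Fix a protocol, an initial state, a node $i$ and $T\ge2$. Suppose that two disturbances satisfy $\tilde w^h_c-w^h_c=a_h$ for all $c\in B_h(i)$ and $0\le h\le T-2$. Then the resulting positions satisfy
\[
\tilde x_i(T)-x_i(T)=\sum_{h=0}^{T-2}(h+1)a_h .
\]
\end{lemma}

\begin{proof}
Subtract $a_h\mathbf 1$ from $\tilde w^h$ for every $h$. By induction on time, this changes no edge state, reading, message or input. It lowers $\tilde x_i(T)$ by $\sum_h(h+1)a_h$. We may therefore assume that all $a_h=0$, so that $\tilde w_c(t)=w_c(t)$ whenever $t+d(c,i)\le T-2$.

We show by induction on $t$ that the two runs agree on
\begin{itemize}
\item[(i)] the state of $c$ at time $t$, if $t+d(c,i)\le T-1$;
\item[(ii)] everything $c$ has read or received by time $t$, if $t+d(c,i)\le T-2$.
\end{itemize}
Claim (i) holds at $t=0$. For $t>0$, the state in (i) is determined by the state, input and disturbance of $c$ at time $t-1$, and these agree. For (ii), every in-neighbour $j$ of $c$ has $d(j,i)\le d(c,i)+1$. Its state at time $t$ therefore agrees by (i), as does that of $c$, and its message from time $t-1$ agrees by the induction hypothesis. Finally, $x_i(T)$ is determined by the state of $i$ at time $T-1$.
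\end{proof}

\begin{lemma}\label{lem:relay}
Consider a relay protocol and nodes with $1\le d(c,i)=d<\infty$. At time $\tau+d-1$, agent $i$ can estimate $\xi_c(\tau)-\xi_i(\tau)$ with an error of at most $d$ times the largest error in a position reading taken at time $\tau$. The same holds for $\nu_c(\tau)-\nu_i(\tau)$ and the velocity readings. The estimates are linear in the readings and in the inputs applied before time $\tau$.
\end{lemma}

\begin{proof}
Fix a shortest directed path from $c$ to $i$. The heads of its edges are within distance $d-1$ of $i$, so their readings from time $\tau$ have arrived. Their sums estimate $x_c(\tau)-x_i(\tau)$ and $v_c(\tau)-v_i(\tau)$ with the stated errors. All readings held by $c$ at time $\tau-1$ have also arrived. Agent $i$ can therefore recompute the inputs of $c$ before time $\tau$, and subtract the forced parts of both agents exactly.
\end{proof}

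It remains to solve a static problem. Each agent must combine the disturbances visible to it, and adjacent agents must obtain nearly the same value. We do this with a path potential, as in \cite{halpern1985}, applied to offline switching costs of the kind used for metrical task systems \cite{borodin1992}.

For a walk $W=(i_0,\dots,i_k)$ and $y\in\R^{\V}$, define
\[
J_h(W,y)=\min\Big\{y_{c_0}+2\rho\,\#\{l\ge1: c_l\ne c_{l-1}\}\ :\ c_l\in B_h(i_l)\text{ for }0\le l\le k\Big\}.
\]
In words, an $h$-ancestor is carried along the walk, and each change of ancestor costs $2\rho$. For $\mathbf y=(y^0,\dots,y^{D-1})$, put
\begin{equation}\label{eq:F}
F_i(\mathbf y)=\sup_{W:\ i_0=i}\Big\{\sum_{h=0}^{D-1}(h+1)J_h(W,y^h)-\rho\Gamma|W|\Big\},
\end{equation}
where the walk with no steps is allowed.

\begin{lemma}\label{lem:F}
The function $F_i$ is finite and has the following properties.
\begin{itemize}
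\item[(a)] It depends only on the entries $y^h_c$ with $c\in B_h(i)$, and is nondecreasing in them.
\item[(b)] Adding $a_h\mathbf 1$ to each $y^h$ adds $\sum_h(h+1)a_h$ to $F_i$. Changing the entries of each $y^h$ by at most $\delta_h$ changes $F_i$ by at most $\sum_h(h+1)\delta_h$.
\item[(c)] If all entries of $\mathbf y$ lie in $[-\rho,\rho]$ and $i,j$ are adjacent, then $|F_i(\mathbf y)-F_j(\mathbf y)|\le\rho\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Scan $W$ starting from $a=0$. Let $b$ be the first index for which $(i_a,\dots,i_b)$ is $h$-split. Use one common $h$-ancestor for $i_a,\dots,i_{b-1}$, and restart from $a=b$. If no such $b$ exists, use one ancestor to the end. The split subwalks found in this way overlap only in endpoints, so there are at most $s_h(W)$ changes. Hence
\[
J_h(W,y)\le\max_cy_c+2\rho\,s_h(W).
\]
By \eqref{eq:Gamma}, $F_i(\mathbf y)\le\sum_h(h+1)\max_cy^h_c<\infty$.

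Property (a) and the first part of (b) are inherited from $J_h$. The second part of (b) follows from the first by monotonicity.

For (c), let $W$ start at $i$, and let $W'$ be $j$ followed by $W$. For any nodes $c',c_0$ we have $y^h_{c'}+2\rho\,\mathbb I[c'\ne c_0]\ge y^h_{c_0}$, where $\mathbb I$ is the indicator. Therefore $J_h(W',y^h)\ge J_h(W,y^h)$ for every $h$. Since $|W'|=|W|+1$, taking suprema gives $F_j\ge F_i-\rho\Gamma$. Exchanging $i$ and $j$ completes the proof.
\end{proof}

\subsection{Main Result and Performance Analysis}

\begin{theorem}\label{thm:main}
Consider the agents \eqref{eq:dyn} on a quasi-strongly connected digraph, with protocols as defined in Section 2.2.
\begin{itemize}
\item[(a)] For every protocol, even with exact readings and unlimited messages, and for every initial state, there is an admissible disturbance such that
\[
\limsup_{t\to\infty}\ \max_{e\in\E}|x_e(t)|\ge\rho\Gamma .
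\]
\item[(b)] With exact readings, there is a relay protocol such that, for every initial state and admissible disturbance,
\[
\max_{e\in\E}|x_e(t)|\le\rho\Gamma\qquad\text{for all }t\ge D+1 .
\]
\item[(c)] Let $\varepsilon>0$, and suppose that a bound $\beta>0$ on all $|x_e(0)|$ and $|v_e(0)|$ is known. Let the readings be quantized as in \eqref{eq:quant}, with
\begin{equation}\label{eq:zoom}
\frac{\mathcal M}{\Delta}\ge8\Big(1+\frac1\varepsilon\Big)(D+1)^3,\qquad
\mu(t)=\frac1\Delta\max\Big\{(\beta+\rho)\,2^{-t/(D+1)},\ \frac{\varepsilon\rho\Gamma}{4(D+1)^3}\Big\}.
\end{equation}
Under the same relay protocol and any admissible disturbance, no quantizer saturates, and for all $e\in\E$ and $t\ge0$,
\[
|x_e(t)|\le b(t):=\rho\Gamma+4(D+1)^3\Delta\mu(t),\qquad |v_e(t)|\le2b(t).
\]
In particular, $\limsup_{t\to\infty}\max_e|x_e(t)|\le(1+\varepsilon)\rho\Gamma$.
\end{itemize}
\end{theorem}

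\begin{proof}
\emph{Lower bound.} Following a walk by its reverse does not decrease the ratio in \eqref{eq:Gamma}. It is therefore enough to consider closed walks $W=(i_0,\dots,i_k)$, with $i_k=i_0$. Fix such a walk, a time $T\ge D+1$, and any admissible disturbances before time $T-1-D$. We construct $k+2$ choices $\mathbf w_0,\dots,\mathbf w_{k+1}$ of $(w^0,\dots,w^{D-1})$.

For each $h<D$, select $s_h(W)$ index intervals as in the definition of $s_h$. Each has $a<b$, since a single node is not split. For $0\le l\le k+1$, put
\[
U_l^h=
\begin{cases}
B_h(i_a)\cap\dots\cap B_h(i_{l-1}),&\text{if $a<l\le b$ for a selected interval $[a,b]$},\\
\emptyset,&\text{otherwise.}
\end{cases}
\]
In the choice $\mathbf w_l$, the vector $w^h$ equals $\rho$ on $U_l^h$ and $-\rho$ elsewhere. All these choices are admissible, and $\mathbf w_0=\mathbf w_{k+1}$.

For $0\le l\le k$, compare $U^h_l$ and $U^h_{l+1}$ on $B_h(i_l)$. If $a<l<b$ for a selected interval, then $U^h_{l+1}=U^h_l\cap B_h(i_l)$, so the two sets agree there. In every other case $U^h_l\cap B_h(i_l)=\emptyset$, because either $U^h_l$ is empty or $l$ ends a split interval. In these cases $U^h_{l+1}$ equals $B_h(i_l)$ if a selected interval starts at $l$, and is empty otherwise.

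Thus, on $B_h(i_l)$, passing from $\mathbf w_l$ to $\mathbf w_{l+1}$ adds a constant to $w^h$. This constant is $2\rho$ if a selected interval starts at $l$, and $0$ otherwise. Let $X_i(\mathbf w_l)$ denote $x_i(T)$ under the choice $\mathbf w_l$. Lemma~\ref{lem:shift} gives
\begin{align*}
2\rho\sum_{h=0}^{D-1}(h+1)s_h(W)
&=\sum_{l=0}^{k}\big[X_{i_l}(\mathbf w_{l+1})-X_{i_l}(\mathbf w_l)\big]\\
&=\sum_{l=1}^{k}\big[X_{i_{l-1}}(\mathbf w_l)-X_{i_l}(\mathbf w_l)\big].
\end{align*}
The second equality uses $i_k=i_0$ and $\mathbf w_{k+1}=\mathbf w_0$. Each term of the last sum is, up to sign, an edge state in a single run. Hence one of the choices gives
\[
\max_e|x_e(T)|\ge\frac{2\rho}{|W|}\sum_{h=0}^{D-1}(h+1)s_h(W).
\]

Apply this successively at the times $T=n(D+1)$, $n=1,2,\dots$, with walks whose ratios tend to $\Gamma$. The windows $[T-1-D,T-2]$ are disjoint, and we set the disturbance to zero outside them. Later choices do not affect earlier positions. This produces one admissible disturbance satisfying (a).

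\emph{The protocol.} Set $\eta_i(T)=0$ for $T\le D$. For $T\ge D+1$, set
\begin{equation}\label{eq:protocol}
\eta_i(T)=\hat\pi_i+F_i(\hat{\mathbf y}_i),
\end{equation}
and obtain the input from \eqref{eq:input}. Here $\hat\pi_i$ is the estimate of $\pi_r-\pi_i$ from Lemma~\ref{lem:relay}. For $c\in B_h(i)$, the entry of $\hat{\mathbf y}_i$ indexed by $(h,c)$ is the estimate of
\[
w_c^h-w_i^h=(\nu_c-\nu_i)(T-1-h)-(\nu_c-\nu_i)(T-2-h).
\]
The difference between an agent and itself is estimated by zero. Since $d(r,i)\le D$ and $d(c,i)\le h$, Lemma~\ref{lem:relay} makes all these estimates available at time $T-2$. The protocol is thus well defined by induction on time.

Suppose that the readings taken during $[T-1-D,T-2]$ have errors at most $\delta$. Then $\hat\pi_i$ has error at most $D(D+2)\delta$, and an entry of age $h$ has error at most $2h\delta$. Write $\mathbf w=(w^0,\dots,w^{D-1})$. By \eqref{eq:free} and Lemma~\ref{lem:F}(a),(b),
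\begin{equation}\label{eq:track}
|x_i(T)-\pi_r-F_i(\mathbf w)|\le\Big(D(D+2)+\sum_{h=0}^{D-1}2h(h+1)\Big)\delta\le(D+1)^3\delta .
\end{equation}
The term $\pi_r$ is common to all agents, so Lemma~\ref{lem:F}(c) yields
\begin{equation}\label{eq:edge}
\max_e|x_e(T)|\le\rho\Gamma+2(D+1)^3\delta .
\end{equation}
Taking $\delta=0$ proves (b).

\emph{Zooming in.} The function $b$ is nonincreasing, and \eqref{eq:zoom} gives
\[
2b(t)\le8(1+1/\varepsilon)(D+1)^3\Delta\mu(t)\le\mathcal M\mu(t).
\]
We prove $|x_e(T)|\le b(T)$ by induction. For $T\le D$ the positions follow the free motion and $\Delta\mu(T)\ge(\beta+\rho)/2$. Hence
\[
|x_e(T)|\le(1+T)\beta+T(T-1)\rho\le(D+1)^2(\beta+\rho)\le b(T).
\]
Let $T\ge D+1$, and assume the bound at earlier times. For $t\le T-2$ we have $|v_e(t)|=|x_e(t+1)-x_e(t)|\le2b(t)$. No quantizer has therefore saturated up to time $T-2$. For $t\ge T-1-D$ we have $\mu(t)\le2\mu(T)$. Thus \eqref{eq:edge} holds with $\delta=2\Delta\mu(T)$, which closes the induction. The velocity bound and the absence of saturation follow at all times. Finally, $b(t)\to(1+\varepsilon)\rho\Gamma$.
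\end{proof}

\begin{remark}
For $\varepsilon\le1$, each reading in (c) needs $O(\log(2D/\varepsilon))$ bits, independently of $\beta$. For $\rho=0$, part (c) gives asymptotic edge agreement with finitely many levels, the property obtained in continuous time in \cite{zeng2016}. For $\rho>0$, part (a) identifies the level below which no zooming strategy can guarantee to bring the edge errors. The inputs in (b) and (c) remain bounded, because $x_i-\xi_r$ is bounded by \eqref{eq:free} and \eqref{eq:track}, and its second difference is $u_i+w_i-w_r$.
\end{remark}

\begin{remark}
The supremum \eqref{eq:Gamma} is computable. The scan in the proof of Lemma~\ref{lem:F} always takes the split interval that ends first, so it finds exactly $s_h(W)$ intervals. It needs to remember only the current node and one running intersection for each $h$. Repeating a walk back and forth does not decrease its ratio. Hence $\Gamma$ is the maximum cycle mean of the finite weighted digraph of reachable scan states, and is rational. This state space can be exponentially large.
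\end{remark}

\begin{remark}\label{rem:general}
The proofs of (a) and (b) never use that the pairs whose errors are counted are the edges of $\G$. They apply to the edges of any connected graph on $\V$, with the walks in \eqref{eq:Gamma} taken in that graph. The complete graph gives the optimal error for node agreement.
\end{remark}

\subsection{A Nearly Optimal Linear Protocol}

The functions $F_i$ are nonlinear and may be expensive to evaluate. We now replace them by weighted averages. The link to known tools is that a walk is $h$-split exactly when it meets every set
\[
Z_c=\{i\in\V: c\notin B_h(i)\},\qquad c\in\V .
\]
Finding a short split walk is thus a group Steiner problem. The weights will come from the dual of its linear relaxation, and the rounding step below is that of Garg, Konjevod and Ravi \cite{gkr2000}.

\begin{lemma}\label{lem:select}
There is an absolute constant $C_1$ with the following property. For each $0\le h<D$ there are probability vectors $p_i\in\R^{\V}$, with $p_i$ supported on $B_h(i)$, such that for adjacent $i,j$,
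\[
\|p_i-p_j\|_1\le C_1\log^2N\,\log(2D)/\lambda_h .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:frt} to the metric of the underlying undirected graph, whose diameter is at most $2D$. Let $H=O(\log(2D))$ bound the height of the trees, and put
\[
K=\lceil(2H+1)\ln(2N)\rceil,\qquad \kappa=\lambda_h/(4K).
\]
For each fixed tree $\mathsf T$ we construct probability vectors with the required supports and with
\begin{equation}\label{eq:lip}
\|p_i-p_j\|_1\le4\,d_{\mathsf T}(i,j)/\kappa .
\end{equation}
Averaging over $\mathsf T$ then proves the lemma.

\emph{Relaxation.} Each $Z_c$ is nonempty because $h<D$. Root $\mathsf T$ at a leaf $o$, so that its height is at most $2H$. For a tree node $a\ne o$, let $\ell_a$ be the length of the edge to its parent. Given probability vectors $\theta^c$ on $Z_c$, let $f^c(a)$ be the $\theta^c$-mass of the subtree at $a$, and let $z_a=\max_cf^c(a)$. Choose the vectors $\theta^c$ to minimize $\sum_{a\ne o}\ell_az_a$, and call the minimum $\kappa_o$. We claim that $\kappa_o\ge\kappa$.

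\emph{Rounding.} We have $z_o=1$, and $z$ does not increase away from $o$. Discard the nodes with $z_a=0$. Keep the edge above each remaining node $a\ne o$ independently with probability $z_a/z_{\operatorname{parent}(a)}$, and let $Q$ be the component of $o$. Then $\mathbb P(a\in Q)=z_a$, so $Q$ has expected length $\kappa_o$. Two nodes $i,j$ both lie in $Q$ with probability $z_iz_j/z_{i\wedge j}$, where $i\wedge j$ is the last common node of their paths from $o$.

For fixed $c$, let $Y=\sum_{i\in Z_c\cap Q}\theta^c_i/z_i$. Then $\mathbb EY=1$, and with sums over the nodes not discarded,
\[
\mathbb EY^2=\sum_{i,j}\frac{\theta^c_i\theta^c_j}{z_{i\wedge j}}\le\sum_a\frac{f^c(a)^2}{z_a}\le\sum_af^c(a)\le2H+1 .
\]
By the Cauchy--Schwarz inequality, $Q$ meets $Z_c$ with probability at least $1/(2H+1)$. The union of $K$ independent copies of $Q$ therefore meets all $N$ sets $Z_c$ with probability at least $1/2$. Its expected length is at most $K\kappa_o$, so some subtree of length at most $2K\kappa_o$ meets every $Z_c$.

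List the nodes of $\V$ in this subtree in depth-first order, and join consecutive ones by shortest walks. Since $d_{\mathsf T}$ dominates the walk metric, this gives an $h$-split walk with at most $4K\kappa_o$ steps. Hence $\kappa_o\ge\kappa$.

\emph{Duality.} Write $\ell_az_a=\max\sum_c\ell_a^cf^c(a)$, where the maximum is over $\ell_a^c\ge0$ with $\sum_c\ell_a^c=\ell_a$. Given such lengths, let $\phi_c(i)$ be the tree distance from $i$ to $Z_c$ under $(\ell^c_a)_a$. The minimum of $\sum_{a\ne o}\ell^c_af^c(a)$ over $\theta^c$ is $\phi_c(o)$. By the minimax theorem, the lengths can be chosen so that $\sum_c\phi_c(o)=\kappa_o$.

The vector $\phi^o(i)=(\phi_c(i))_{c\in\V}$ is then nonnegative and supported on $B_h(i)$. It satisfies
\[
\|\phi^o(o)\|_1\ge\kappa,\qquad\|\phi^o(i)-\phi^o(j)\|_1\le d_{\mathsf T}(i,j).
\]

\emph{Normalization.} The leaves are equidistant from the original root, so $d_{\mathsf T}$ is an ultrametric on $\V$. Hence $d_{\mathsf T}(i,j)\le\kappa/2$ is an equivalence relation. Choose one leaf $o$ in each class. For $i$ in that class we have $\|\phi^o(i)\|_1\ge\kappa/2$, and we put $p_i=\phi^o(i)/\|\phi^o(i)\|_1$. Within a class,
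\[
\|p_i-p_j\|_1\le\frac{2\|\phi^o(i)-\phi^o(j)\|_1}{\|\phi^o(i)\|_1}\le\frac{4\,d_{\mathsf T}(i,j)}{\kappa}.
\]
Between classes, the left side of \eqref{eq:lip} is at most $2$ and the right side exceeds $2$.
\end{proof}

\begin{theorem}\label{thm:linear}
There is an absolute constant $C$ with the following property. For every quasi-strongly connected digraph, one can compute in polynomial time a number $\Lambda$ satisfying
\[
\Gamma\le\Lambda\le C\log^2N\,\log^2(2D)\;\Gamma,
\]
together with a linear relay protocol that uses only position readings. For every initial state, every admissible disturbance, and all reading errors of magnitude at most $\delta$, this protocol guarantees
\begin{equation}\label{eq:linear}
\max_{e\in\E}|x_e(t)|\le\rho\Lambda+30D\delta\qquad\text{for all }t\ge4D .
\end{equation}
If $\delta\le\rho$, the right side is $O(\log^2N\log^2(2D))\,\rho\Gamma$.
\end{theorem}

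\begin{proof}
Let $M$ be the least integer with $2^M\ge D+1$, so that $2^M\le2D$. For $1\le m<M$, choose probability vectors $p_i^m$ supported on $B_{2^m-1}(i)$ to minimize
\[
\epsilon_m=\max_{(j,i)\in\E}\|p_i^m-p_j^m\|_1 .
\]
Each of these problems is a linear program of polynomial size. Put $\Lambda=8+5\sum_{m=1}^{M-1}4^m\epsilon_m$. Lemma~\ref{lem:select} and \eqref{eq:lambda} give $4^m\epsilon_m\le C_1\sigma\log^2N\log(2D)$. Since $2\le\sigma\le\Gamma$ and $M\le\log(2D)$, the upper bound on $\Lambda$ follows.

Fix $T\ge4D$. For $1\le m\le M$, consider the extrapolation
\[
P_i^m=2\xi_i(T-2^m)-\xi_i(T-2^{m+1}).
\]
For every positive integer $a\le T/2$,
\[
\xi_i(T)-2\xi_i(T-a)+\xi_i(T-2a)=\sum_{k,l=0}^{a-1}w_i(T-2a+k+l).
\]
Hence $|\xi_i(T)-P_i^m|\le4^m\rho$, and the increments $Y_i^m=P_i^m-P_i^{m+1}$ satisfy $|Y_i^m|\le5\cdot4^m\rho$.

The protocol sets $\eta_i(T)=0$ for $T<4D$. For $T\ge4D$ it sets $\eta_i(T)$ equal to the estimate, from Lemma~\ref{lem:relay}, of
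\[
\sum_{m=1}^{M-1}\sum_{c}p_i^m(c)\,(Y_c^m-Y_i^m)+(P_r^M-P_i^M).
\]
A term with index $m\le M$ involves only times up to $T-2^m$ and ancestors within distance $2^m-1$. The estimate is therefore available at time $T-2$. By induction on time, the protocol is linear.

The increment $Y^m$ combines three positions with coefficients $2,-3,1$. The estimation error is therefore at most $\sum_{m=1}^{M-1}6\cdot2^m\delta+3D\delta\le15D\delta$. Up to this error,
\[
x_i(T)=\big(\xi_i(T)-P_i^1\big)+\sum_{m=1}^{M-1}\sum_cp_i^m(c)\,Y_c^m+P_r^M .
\]
Subtracting this identity for two adjacent agents gives \eqref{eq:linear}.

Taking $\delta=0$ and $\rho=1$, Theorem~\ref{thm:main}(a) shows that $\Lambda\ge\Gamma$. The last assertion follows from $D\le4\Gamma\log N$, which is part of Lemma~\ref{lem:geometry}.
\end{proof}

\section{Examples}

\emph{Directed cycle.} Here $D=N-1$, and for $h<D$ each node is an $h$-ancestor of exactly $h+1$ consecutive nodes. Hence $\lambda_h=h+1$, and any $h+1$ forward steps form an $h$-split walk. Long forward walks approach the bound $2\sum_h(h+1)/\lambda_h$ in \eqref{eq:geometry}, so
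\[
\Gamma=2(N-1).
\]
Now suppose that only a spanning tree is used for sensing and messages, while the error on the remaining edge still counts. The two ends of that edge form a one-step walk of radius $N-1$. By Remark~\ref{rem:general}, the optimum becomes $N(N-1)\rho$. Thus using the one co-tree edge improves the optimum by a factor $N/2$, although its state is a linear function of the tree states.

\emph{The five-agent graph of \cite{zeng2016}.} This graph is a directed cycle of length four with one further follower. We have $D=3$ and $(\lambda_0,\lambda_1,\lambda_2)=(1,2,3)$. Walking around the cycle gives $\Gamma=6$.

\emph{Two cycles sharing a node.} Let two directed cycles of length $\ell+1$ share one node $z$, so that $N=2\ell+1$ and $D=\ell$. The two in-neighbours of $z$ have no common $h$-ancestor for $h<\ell$. The two-step walk between them has $s_0=2$, and $s_h=1$ for $1\le h<\ell$. In any digraph $\lambda_0=1$, and $\lambda_h\ge2$ for $h\ge1$. This walk therefore attains the bound $2\sum_h(h+1)/\lambda_h$, and
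\[
\Gamma=1+\frac{D(D+1)}2=\frac{N^2+7}{8}.
\]
This is the largest value possible for radius $D$, although the digraph is strongly connected and balanced.

\emph{Bidirectional graphs and directed tori.} If every edge has its reverse, then $\lambda_h\ge2h+1$, and a shortest path with $D$ steps has radius at least $D/2$. Hence $D/4\le\Gamma\le2D$.

The bound $\Gamma\le2D$ also holds for every strongly connected Cayley digraph of a finite abelian group, including directed tori. Given a walk, subtract from its first node the generators of all its backward steps. The resulting node reaches every node of the walk in at most $|W|$ steps, so $\lambda_h\ge h+1$.

The last family of examples shows that some loss in Theorem~\ref{thm:linear} is unavoidable. We use the theorem of \cite{dinur2014} that, for every fixed $\alpha>0$, approximating minimum set cover within $(1-\alpha)$ times the natural logarithm of the instance size is NP-hard. A protocol is called \emph{linear} if its inputs are linear, possibly time-varying, functions of the readings.

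\begin{theorem}\label{thm:gap}
(a) Approximating $\Gamma(\G)$ within a factor $o(\log N)$ is NP-hard.

(b) There are a constant $c_0>0$ and arbitrarily large quasi-strongly connected digraphs on which every linear protocol with exact readings has $\limsup_{t\to\infty}\max_e|x_e(t)|\ge c_0\rho\Gamma\log N$ for some admissible disturbance.
\end{theorem}

\begin{proof}
Let $S_1,\dots,S_m$ be proper subsets covering a set of $n$ elements, and let $k^*$ be the size of a smallest subcover. Thus $2\le k^*\le n$. We build a digraph as follows.
\begin{itemize}
\item Take a source $o$ and, for each element $c$, a separate directed path with $n^2$ edges from $o$ to a node called $c$.
\item For each set $S_a$, take a centre $z_a$. For each $c\notin S_a$, attach to $z_a$ a bidirectional path of length $n$, and add an edge from $c$ to the far end of this path. Call $z_a$ together with its bidirectional paths the $a$-th \emph{star}.
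\item Take a hub $z_0$, with an edge from every centre to $z_0$.
\end{itemize}
The source reaches every node, $D\le n^2+n+2\le2n^2$, and $N=O(n^3+mn^2)$. We claim that
\begin{equation}\label{eq:cover}
\Gamma=\Theta(n^4/k^*).
\end{equation}

The centres of a smallest subcover lie on a walk through the hub with fewer than $2k^*$ steps. Their only common ancestor is $o$, so this walk has radius greater than $n^2$. Thus $\Gamma\ge n^4/(2k^*)$.

Conversely, consider a walk with at least one and fewer than $k^*-1$ steps. Deleting the centres and the hub leaves a tree whose edges can all be traversed away from $o$. If the walk lies in this tree, its node nearest to $o$ is a common $n$-ancestor. Otherwise the walk contains a centre and is too short to reach an element. It then lies in the hub and fewer than $k^*$ stars. Some element belongs to none of the corresponding sets, and this element is a common $(2n+1)$-ancestor of the walk. Hence $\lambda_h\ge k^*-1\ge k^*/2$ for $2n+1\le h<D$. By \eqref{eq:geometry},
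\[
\Gamma\le(2n+1)(2n+2)+2D(D+1)/k^*=O(n^4/k^*).
\]
This proves \eqref{eq:cover}. The construction has polynomial size, so (a) follows from \cite{dinur2014}.

For (b), index both the elements and the sets by the $n=2^s-1$ nonzero vectors of $\mathbb F_2^s$, with $s\ge2$, and let $S_a=\{c:a\cdot c=1\}$. A family of these sets is a cover exactly when its indices span $\mathbb F_2^s$. Hence $k^*=s=\Theta(\log N)$. Each element lies outside fewer than half of the sets.

Fix a linear protocol and a time $T>n^2$. Let $g_i^h\in\R^{\V}$ be the vector of coefficients of $w^h$ in $x_i(T)$. By Lemma~\ref{lem:shift}, $g_i^h$ is supported on $B_h(i)$ and its entries sum to $h+1$. For $h<n^2$, every node is an $h$-ancestor of at most half of the centres. Therefore
\[
\frac1n\sum_{a}\|g^h_{z_0}-g^h_{z_a}\|_1\ge\frac12\|g^h_{z_0}\|_1\ge\frac{h+1}2 .
\]
Some centre $z_a$ thus satisfies $\sum_{h<n^2}\|g^h_{z_0}-g^h_{z_a}\|_1\ge n^4/4$. Whatever the initial state and the earlier disturbances, a suitable choice of signs in $w^0,\dots,w^{n^2-1}$ gives $|x_{z_0}(T)-x_{z_a}(T)|\ge\rho n^4/4$. Repeating this on disjoint time windows and comparing with \eqref{eq:cover} proves (b).
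\end{proof}

\section{Conclusion}

For discrete-time second-order agents with bounded disturbances and one-hop relaying, we determined the optimal edge error on every digraph with a directed spanning tree. It is governed by how quickly undirected walks lose their common ancestors. Finite-level dynamic quantizers approach the optimum, and the worst-case loss of linear protocols lies between $\Omega(\log N)$ and $O(\log^4N)$.

The lower bound $\rho\Gamma$ remains valid without messages, with a few bits per link, with saturated inputs, and with measurement errors much larger than the disturbances. We have not determined the optimum under those further restrictions.

\end{document}
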